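# SDP-based Neural Network Verification in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Semidefinite programs such as DeepSDP and LipSDP give accurate certificates for neural networks, but they are expensive to solve. Chordal decomposition controls the cost of depth and leaves a large polynomial cost in width. We show that this cost disappears once a small error is allowed. Our randomized algorithm, *Balanced-DeepSDP*, accesses the weights only through forward and backward passes. For a network with $K$ layers and $N$ neurons, it solves LipSDP and sector-bounded DeepSDP to relative error $\varepsilon$ in $\mathrm{poly}(K,1/\varepsilon,\log N)$ passes, with no dependence on the magnitude or conditioning of the weights. Within the same budget it solves the standard ReLU relaxation, up to $\varepsilon$ times the sector bound. For sectors containing zero, as with ReLU, tanh and sigmoid, a factor $1+\delta$ per layer needs only $\mathrm{poly}(1/\delta,\log N)$ passes, so the time is nearly linear in the size of the network at every depth. The main idea is that any certificate is a preconditioner for the search for a better one.

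## I. Introduction

A neural network used in a safety-critical system should come with a proof that it behaves correctly on every admissible input. Semidefinite programming (SDP) supplies such proofs. DeepSDP [2] and the relaxation of [3] bound the output of a network over an input set, and LipSDP [4] bounds its Lipschitz constant. Each replaces the activations by quadratic constraints (QCs) and searches for multipliers that satisfy a linear matrix inequality (LMI).

The obstacle is the cost of this search. Xue, Lindemann and Alur [1] use chordal sparsity to split the LMI into about one block per layer. They point out that their method does not decompose wide layers. With $K$ dense layers of width $n$, each block has $\Theta(n^2)$ unknowns, and a standard interior-point iteration costs on the order of $Kn^6$ operations. Even checking given multipliers by Cholesky factorization costs $Kn^3$, whereas evaluating the network costs $Kn^2$.

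We ask whether a nearly optimal certificate can be found at nearly the cost of evaluating the network. First-order methods have cheap iterations, but their iteration bounds depend on the norms of optimal primal and dual solutions. Rescaling neurons changes these norms arbitrarily without changing the verification problem.

We remove this dependence. Suppose that some certificate is known, and scale each neuron by the square root of its multiplier. In these coordinates, the trace of every feasible point is $O(K)$. Moreover, a nearly feasible point can be repaired in one forward sweep, during which errors add across layers instead of multiplying. A first-order method then quickly finds a better certificate, which gives a better scaling. Our **contributions** are as follows:

- We solve LipSDP and sector-bounded DeepSDP to relative error $\varepsilon$ in $\mathrm{poly}(K,1/\varepsilon,\log N)$ passes (Theorem 1). We give an additive guarantee of the same cost for the ReLU relaxation (Theorem 2).
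- For sectors containing zero, we remove the polynomial dependence on depth from the number of passes, at a factor $1+\delta$ per layer (Theorem 3). For dense layers and fixed $\delta$, the total time is $Kn^2\,\mathrm{polylog}(Kn)$.
- We extend the method to arbitrary quadratic specifications and additional QCs, at a cost polynomial in their range (Theorem 4).

### A. Related Work

Chordal sparsity was applied to network verification in [1], [6]. General solvers for SDPs of small treewidth [7], [8] reach high accuracy, but their cost grows as a high power of the treewidth, which here is at least the layer width.

First-order methods for the verification SDPs appear in [9], [10], and low-rank methods in [11]. The observation that multiplying by the LMI matrix costs a few passes is due to [9]. These works do not give iteration bounds independent of the weights and nearly independent of the width. Other fast methods choose multipliers layer by layer [12], [13] or combine SDP bounds with bound propagation [14], [15], without a guarantee relative to the optimum of the full SDP. To our knowledge, no earlier algorithm approximates the multi-layer programs in nearly linear time.

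Our inner loop is the sketched matrix multiplicative weights method of Arora and Kale [16]. Nearly linear time solvers are known for diagonal constraints [17] and for packing and covering SDPs [18]. These include some one-hidden-layer problems [5], but in deeper networks the constraints are indefinite. Jambulapati et al. [19] also bootstrap a matrix multiplicative weights solver from coarser solutions, in order to compute preconditioners.

Reading multipliers as a diagonal scaling is classical in robust control [20], and the vector geometry of the ReLU relaxation was studied in [21]. The new ingredients here are the repair estimate (Lemma 5), its use for preconditioning, and the reduction from deep to shallow networks.

## II. Background and Problem Formulation

We consider networks
$$u_{k+1}=W_kx_k+b_k,\qquad x_{k+1}=\phi(u_{k+1}),\qquad f(x_1)=W_Kx_K+b_K,$$
where $k=1,\dots,K-1$ and $\phi$ acts coordinatewise.

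### A. Neural Network Verification with DeepSDP

We homogenize with a variable $t$ that stands for the constant $1$. A QC is a quadratic form that is nonpositive on all trajectories. For quadratic forms, $P\preceq Q$ means that $Q-P$ is positive semidefinite. DeepSDP certifies a specification $\psi_0\le0$ from QCs $g$ by finding multipliers $\gamma_g\ge0$ with
$$\psi_0\preceq\sum_g\gamma_g\,g.\tag{1}$$

*1) The input set.* The input set is a product of Euclidean balls, which covers both boxes and balls. Let $u^\circ,x^\circ$ be the trajectory of its center, and put $\Delta u=u-tu^\circ$ and $\Delta x=x-tx^\circ$. For the $i$th ball, of radius $r_i$, let $w_i$ be the corresponding block of $\Delta x_1$ and let $v_i=r_it$.

*2) Sector bounds.* Suppose the slopes of hidden neuron $i$ lie in $[c_i-r_i,c_i+r_i]$. Put $w_i=\Delta x_i-c_i\Delta u_i$ and $v_i=r_i\Delta u_i$.

A *unit* is an input ball or a hidden neuron, and $k(i)\in\{1,\dots,K\}$ is its layer. Every unit has the *sector QC*
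$$q_i=|w_i|^2-v_i^2\le0 .$$
We use $z=(t,w)$ as coordinates, which is an invertible linear change of variables. Each $v_i$ is a linear form in $t$ and the $w_j$ with $k(j)<k(i)$.

If $v_i$ is the zero form, then $q_i\le0$ forces $w_i=0$. We eliminate such units in layer order, detecting them by one evaluation on Gaussian data, and state certificates in the remaining variables. By Finsler's lemma this does not change optimal values.

*3) ReLU constraints.* For a ReLU neuron with sector $[0,1]$, we may also impose $x_i(x_i-u_i)\le0$, $x_i\ge0$ and $x_i\ge u_i$. Put $\beta_i=|u_i^\circ|/2$, and change the sign of $v_i$ if $u_i^\circ<0$. These constraints become
$$g_{i1}=q_i+2\beta_it(w_i-v_i),\qquad g_{i2}=t(v_i-w_i),\qquad g_{i3}=-t(v_i+w_i+2\beta_it).$$
Note that $q_i=g_{i1}+2\beta_ig_{i2}$. The *basic QCs* are all the $q_i$, together with these three QCs for a chosen, possibly empty, set of ReLU neurons.

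*4) The sector bound.* Let $y=(y_j)$ be a tuple of linear forms. A *sector certificate of value $\rho$* for $y$ is a vector $\lambda\ge0$ with
$$\|y\|^2\preceq\rho t^2+\sum_i\lambda_iq_i.\tag{2}$$
It is *positive* if all $\lambda_i>0$. Let $\Lambda(y)^2$ be the infimum of the values of sector certificates. For a single unit ball and $y=W_K\Delta x_K$, this is LipSDP with diagonal multipliers, and $\Lambda(y)$ is its Lipschitz bound.

*5) Vector solutions.* An *assignment* gives each coordinate of $z$ a vector in some $\mathbb R^D$. Linear forms then take vector values, and products are read as inner products. Inequalities $P\preceq Q$ remain valid on assignments.

A *vector solution* of a set of QCs is an assignment with $|t|=1$ that satisfies them. Vector solutions therefore give lower bounds on what can be certified. To *average* $n$ solutions, take their direct sum and divide by $\sqrt n$. This averages every quadratic form.

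### B. Computational Model and Tools

Let $N\ge2$ bound the total number of variables and linear forms. A *pass* costs $O(N)$ operations, one product with each $W_k$ and each $W_k^\top$, and one application of the map defining $y$ and of its transpose. It takes time at most linear in the size of the problem.

We count exact real operations, including square roots, exponentials and Gaussian samples. All algorithms succeed with probability at least $1-1/N$. The notation $\widetilde O$ hides powers of logarithms of $N$ and of the accuracy parameters, which also pay for union bounds over subroutine calls.

**Lemma 1** ([16]). *Let $0<\alpha\le1$, and let $G_1,\dots,G_\tau$ be symmetric matrices of order at most $N$ and norm at most $1$. Put $A_j=\alpha\sum_{l<j}G_l$ and $X_j=e^{A_j}/\operatorname{tr}e^{A_j}$. Then*
$$\lambda_{\max}\Big(\frac1\tau\sum_jG_j\Big)\le\frac1\tau\sum_j\langle G_j,X_j\rangle+\alpha+\frac{\ln N}{\alpha\tau}.$$

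**Lemma 2** (Kirszbraun [22]). *A 1-Lipschitz map from a subset of a Euclidean space to another Euclidean space has a 1-Lipschitz extension to the whole space.*

**Lemma 3** (Johnson–Lindenstrauss, see [23]). *A normalized Gaussian map to dimension $O(\alpha^{-2}\log(n/\zeta))$ preserves the squared lengths of $n$ fixed vectors within a factor $1\pm\alpha$, with probability at least $1-\zeta$.*

## III. Network Verification with Balanced-DeepSDP

Suppose $\lambda$ is a positive sector certificate of value $\rho_0>0$ for $y$. Multiply $w_i,v_i,\beta_i$ by $\sqrt{\lambda_i/\rho_0}$, and divide $y$ by $\sqrt{\rho_0}$. Each basic QC is multiplied by a positive constant, and (2) becomes
$$\|y\|^2+\|v\|^2\preceq t^2+\|w\|^2.\tag{3}$$
We call these coordinates *balanced*. Their first benefit is a trace bound.

**Lemma 4.** *In balanced coordinates, for every $k$,*
$$\sum_{k(i)=k}v_i^2\preceq t^2+\sum_{k(i)<k}q_i.\tag{4}$$
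*Moreover, $H:=\sum_i(K+1-k(i))\,q_i$ satisfies $\|w\|^2\preceq Kt^2+H$.*

*Proof.* In (3), set $w_i=0$ for $k(i)\ge k$. This leaves $v_i$ unchanged for $k(i)\le k$. Dropping the other squares on the left gives (4). Adding the $q_i$ of layer $k$ gives $\sum_{k(i)=k}|w_i|^2\preceq t^2+\sum_{k(i)\le k}q_i$. Now sum over $k$. ∎

The second benefit is that violations are cheap to repair. For an assignment $z$ with $|t|=1$, put $m_i=|w_i|+|v_i|$. Give the QCs $q_i,g_{i1},g_{i2},g_{i3}$ the respective weights
$$1,\qquad\min\{1,m_i/\beta_i\},\qquad m_i,\qquad m_i,$$
where the second weight is $1$ if $\beta_i=0$. Let $\Pi_z$ be the weighted sum of the basic QCs violated by $z$. It is a quadratic form, and its value $\Pi_z(z)$ is the total violation.

**Lemma 5** (Repair). *In balanced coordinates, let $z$ be an assignment in $\mathbb R^D$ with $|t|=1$. In $O(D)$ passes one can compute a vector solution $z'$ of the basic QCs with*
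$$\|y(z')-y(z)\|^2\le12K\,\Pi_z(z).$$

A penalty of strength $O(K/\varepsilon)$ therefore enforces the basic QCs up to error $\varepsilon$ in the objective. Together with the trace bound, this is what Lemma 1 needs. We state the resulting solver for a general objective, which we will use in Section IV.

**Lemma 6** (Solver). *Let $S\subseteq[-1,1]^n$ be a nonempty compact convex set over which linear functions can be minimized in $\widetilde O(N)$ time. For $y=(y_1,\dots,y_n)$, put*
$$F(z)=\min_{s\in S}\sum_js_j|y_j(z)|^2 .$$
*Given $\varepsilon\in(0,1]$ and a positive sector certificate of value $\rho_0>0$ for $y$, one can compute in $\widetilde O((K/\varepsilon)^{10})$ passes a vector solution $z$ of the basic QCs, a point $s\in S$, a number $\rho$ and multipliers $\gamma\ge0$ such that*
$$\sum_js_jy_j^2\preceq\rho t^2+\sum_{g\ \mathrm{basic}}\gamma_g\,g,\qquad\rho\le F(z)+\varepsilon\rho_0 .$$
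*The multipliers of all the $q_i$ are positive.*

To start the process, an exponentially loose certificate is enough.

**Lemma 7** (Initialization). *For nonzero linear forms $y_j$, one can compute in $\widetilde O(K)$ passes numbers $0<\sigma_j\le\Lambda(y_j)$ and a positive sector certificate of value $(5N^2)^{K+1}$ for the tuple $(y_j/\sigma_j)$.*

Lemmas 5–7 are proved in Appendix A. Balanced-DeepSDP starts from Lemma 7 and applies Lemma 6 repeatedly, each time balancing with the latest certificate.

**Theorem 1.** *For every tuple $y$ and every $\varepsilon\in(0,1]$, Balanced-DeepSDP uses $\widetilde O(K^{11}+(K/\varepsilon)^{10})$ passes to compute a sector certificate of value $\rho$ and a vector solution $z$ of the sector QCs with*
$$\rho\le(1+\varepsilon)\|y(z)\|^2\le(1+\varepsilon)\Lambda(y)^2 .$$
*The certificate is positive unless $y=0$.*

*Proof.* The case $y=0$ is trivial. Otherwise discard the zero forms and write $\Lambda=\Lambda(y)$. Multiplying the certificate of Lemma 7 by $\max_j\sigma_j^2$ gives a positive certificate for $y$ of value $\rho_0\le(5N^2)^{K+1}\Lambda^2$.

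Apply Lemma 6 repeatedly, with the sector QCs only, $S=\{(1,\dots,1)\}$ and accuracy $1/4$. Since $F(z)\le\Lambda^2$, the successive values satisfy $\rho_{l+1}\le\Lambda^2+\rho_l/4$. After $O(K\log N)$ rounds the value is at most $2\Lambda^2$.

One more round with accuracy $\varepsilon/4$ gives $\rho\le\|y(z)\|^2+\varepsilon\Lambda^2/2$. Since $\Lambda^2\le\rho$, the claim follows. ∎

The Gram matrices of vector solutions form a compact set. Letting $\varepsilon\to0$, we see that $\Lambda(y)$ is the maximum of $\|y\|$ over vector solutions of the sector QCs.

We next add the ReLU constraints. For a linear form $\ell$, such as the deviation of one output, let $h^\star$ be the infimum of the offsets $h$ for which the basic QCs certify $\psi_0=t\ell-ht^2$. As in [2], [3], the multipliers of the equalities $x_i(x_i-u_i)=0$ may have either sign in this definition.

**Theorem 2.** *For $\varepsilon\in(0,1]$, one can compute a certificate with offset $h\le h^\star+\varepsilon\Lambda(\ell)$ in $\widetilde O(K^{11}+(K/\varepsilon)^{10})$ passes.*

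*Proof.* Assume $\ell\ne0$. Theorem 1 gives a positive sector certificate for $\ell$ of value $R^2\le2\Lambda(\ell)^2$. Put $y_\pm=(\ell/R\pm t)/2$. Then $y_+^2-y_-^2=t\ell/R$, and the pair $(y_+,y_-)$ has a positive certificate of value $1$.

Apply Lemma 6 with $S=\{(1,-1)\}$ and accuracy $\varepsilon/2$. It certifies an offset $h\le\langle t,\ell(z)\rangle+\varepsilon\Lambda(\ell)$, where $z$ is a vector solution of the basic QCs.

It remains to show $\langle t,\ell(z)\rangle\le h^\star$. We modify $z$ so that it satisfies the equalities. For each chosen ReLU neuron, add to its original vector $x_i$ a vector in a new orthogonal direction, of squared length $-\langle x_i,x_i-u_i\rangle$. Keep $w_i$ fixed at all other units. Every linear form keeps its component in the original space. Hence the equalities now hold, the linear constraints and the objective are unchanged, and the other $q_i$ can only decrease. Evaluating any certificate on this solution gives the required bound. ∎

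## IV. Extending Balanced-DeepSDP to Deep Networks and Other Abstractions

### A. Decomposition into Windows

Assume in this subsection that every sector contains zero, that is, $|c_i|\le r_i$. We cut the network into windows of logarithmic length, and summarize the layers before each cut by an axis-aligned ellipsoid. Each cut loses a factor polynomial in $N$, which is small when spread over the layers of a window.

The ellipsoid must be nearly tight along all of its axes, and we cannot afford one SDP per axis. The next lemma finds all the axes together.

**Lemma 8.** *For nonzero linear forms $y_j$, one can compute in $\widetilde O(K^{11})$ passes weights $p_j$ and a sector certificate of value $1$ for $(\sqrt{p_j}\,y_j)$, such that $p_j\Lambda(y_j)^2\ge(4N)^{-2}$ for every $j$.*

**Lemma 9.** *Let $2\le k<k'$, and let weights on the neurons of layer $k$ satisfy $p_i\Lambda(\Delta x_i)^2\ge\Gamma^{-2}$. Let $\Lambda'$ be the sector bound of the network formed by layers $k,\dots,k'$ with input QC $\sum_ip_i\Delta x_i^2-t^2$. Then every tuple $y$ of linear forms in the deviations of layer $k'$ satisfies $\Lambda'(y)\le2\sqrt N\,\Gamma\Lambda(y)$.*

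Both lemmas are proved in Appendix B. Eliminated neurons have $\Delta x_i=0$ under our assumption, so we omit them.

**Theorem 3.** *Suppose every sector contains zero, and let $y=W_K\Delta x_K$ and $\delta\in(0,1]$. A sector certificate of value at most $(1+\delta)^K\Lambda(y)^2$ can be computed in $\widetilde O(\delta^{-11})$ passes.*

*Proof.* Let $L=\lceil8\ln(8N^2)/\delta\rceil$. If $K\le L+1$, apply Theorem 1 with $\varepsilon=\min\{1,\delta K\}$. Otherwise cut at layers $1+L,1+2L,\dots$ into $J\le2K/L$ windows, with consecutive windows sharing one layer.

In each window except the last, apply Lemma 8 to the deviations $\Delta x_i$ of its final layer. Use $\sum_ip_i\Delta x_i^2-t^2$ as the input QC of the next window. After a diagonal scaling, this QC describes a unit ball. In the last window, apply Theorem 1 to $y$ with $\varepsilon=1$.

By its certificate, each new input QC is bounded above by a nonnegative combination of the QCs of the previous window. Substituting backwards, with one scalar factor per window, gives a sector certificate for the whole network.

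By Lemmas 8 and 9 and induction, the weights at the $l$th cut satisfy the hypothesis of Lemma 9 with $\Gamma=(8N^2)^l$. The final value is therefore at most
$$2\cdot4N(8N^2)^{2J-2}\Lambda(y)^2\le(8N^2)^{4K/L}\Lambda(y)^2\le e^{\delta K/2}\Lambda(y)^2\le(1+\delta)^K\Lambda(y)^2 .$$
Each window uses $\widetilde O(L^{11})$ passes through its own layers. These add up to $\widetilde O(\delta^{-11})$ passes through the network. ∎

### B. Additional Abstractions

Now consider a quadratic specification $\psi_0$ and additional QCs $\psi_1,\dots,\psi_M$, such as interval bounds or fixed adjacent-layer abstractions [1]. Each $\psi_j$ is given as a signed sum of squares of the forms in a tuple $y^{(j)}$. Let $\kappa\ge1$ be a given upper bound on all the $\Lambda(y^{(j)})^2$.

For example, an interval bound of half-width $R_i$ is $((\Delta x_i-a_it)/R_i)^2-t^2$, with $|a_i|\le R_i$. It is covered by $\kappa\ge1+(1+\Lambda(\Delta x_i)/R_i)^2$. Thus $\kappa$ measures how much tighter the intervals are than the sector bounds.

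**Theorem 4.** *For $\varepsilon\in(0,1]$, in $\widetilde O(K^{11}(\kappa/\varepsilon)^{12})$ passes one can compute one of the following:*

1. *multipliers satisfying (1) exactly, using the basic and additional QCs;*
2. *a vector solution of the basic QCs with $\psi_0\ge-\varepsilon$ and $\psi_j\le\varepsilon$ for all $j\ge1$.*

The second outcome proves that DeepSDP becomes infeasible when the specification is tightened by $2\varepsilon$ and the additional QCs are loosened by $\varepsilon$.

*Proof.* We use an outer loop as in [24]. Put $h_0=\psi_0$ and $h_j=-\psi_j$ for $j\ge1$, and assume these are not all zero. Let $p$ be a strictly positive probability vector. The concatenation $y$ of the tuples $\sqrt{p_j}\,y^{(j)}$ has $\Lambda(y)^2\le\kappa$, so Theorem 1 gives a positive certificate of value at most $2\kappa$.

Apply Lemma 6 with the given signs and accuracy $\varepsilon/(4\kappa)$. We obtain
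$$\sum_jp_jh_j\preceq\rho t^2+\sum_{g\ \mathrm{basic}}\gamma_gg,\qquad\rho\le\sum_jp_jh_j(z)+\varepsilon/2 .$$
If $\rho\le0$, dividing by $p_0$ gives the first outcome.

Otherwise $\sum_jp_jh_j(z)\ge-\varepsilon/2$. Also $|h_j(z)|\le\kappa$, because $z$ satisfies the sector QCs. Update $p$ by Lemma 1 applied to the diagonal matrices with entries $-h_j(z)/\kappa$, with $\alpha=\varepsilon/(4\kappa)$. After $\lceil\alpha^{-2}\ln N\rceil$ such rounds, every $h_j$ has average value at least $-\varepsilon$. The average of the solutions gives the second outcome. ∎

## V. Discussion

Theorems 1, 2 and 4 use only the layer order of the forms $v_i$ and the cost of a pass. They therefore apply unchanged to convolutional and residual networks.

The results have several limitations. The exponents and constants are large, we have not optimized them, and we report no experiments. We do not analyze rounding errors. The algorithms are randomized, so a user who needs certainty should check the returned LMI, for example with one chordal Cholesky factorization. Some polynomial dependence on $1/\varepsilon$ is unavoidable for methods that only multiply by the weights, since it is already needed to estimate a largest eigenvalue [25]. Interior-point methods remain preferable at high accuracy.

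The guarantees also differ in strength. The error in Theorem 2 is measured against the sector bound, which can be much larger than $h^\star$. The parameter $\kappa$ in Theorem 4 can be large when activations saturate. We leave open whether relative error is attainable in nearly linear time in the presence of arbitrary interval bounds.

## VI. Conclusion

A sector certificate preconditions the verification SDP. It bounds the trace of feasible points and limits the cost of repairing infeasible ones. Iterating this observation solves LipSDP and DeepSDP, to the accuracies stated above, in a number of passes that grows only polylogarithmically with the width.

## Appendix A. Proofs of Section III

### A.1 Results for Lemma 5

We first repair a single unit. Fix an assignment $z$ with $|t|=1$, and let $V_i$ be the contribution of unit $i$ to $\Pi_z(z)$.

**Lemma 10.** *For every $v'\in\mathbb R^D$ there is a $w'$ such that $(t,v',w')$ satisfies the basic QCs of unit $i$ and*
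$$|w'-w_i|\le|v'-v_i|+\sqrt{12V_i}.$$

*Proof.* We drop the index $i$. If $q$ is the only QC, project $w$ onto the ball of radius $|v'|$. It moves by at most $|v'-v|+(|w|-|v|)_+$, and $(|w|-|v|)_+^2\le q_+=V$.

Now suppose the ReLU QCs are present, and write $\bar a=\langle t,a\rangle$. Call a pair $(a,b)$ *admissible* if $|b|\le|a|$ and $\bar b\ge|\bar a|$. The QCs say exactly that $(v+\beta t,w+\beta t)$ is admissible.

Expanding squares shows that $(a,b)$ is admissible if and only if
$$\big|b-|\xi|t\big|\le|a-\xi t|\qquad\text{for all }\xi\in\mathbb R .$$
Equivalently, the map that sends $\xi t\mapsto|\xi|t$ and $a\mapsto b$ is 1-Lipschitz. Lemma 2 therefore gives the following fact.

(∗) If $(a,b)$ is admissible, then every $a'$ has an admissible partner $b'$ with $|b'-b|\le|a'-a|$.

We use (∗) with $a,a'\in\mathbb R^{D+1}$ and $b,b'\in\mathbb R^D$. We will choose a number $h$ with $\bar w+\beta+h\ge|\bar v+\beta|$. Put
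$$e=|w+(\beta+h)t|^2-|v+\beta t|^2=g_1+h(2\bar w+h+2\beta).$$
Let $b=w+(\beta+h)t$, and let $a$ be $v+\beta t$ with the extra coordinate $\sqrt{e_+}$. Then $(a,b)$ is admissible. Applying (∗) with $a'=v'+\beta t$ gives a feasible $w'$ with
$$|w'-w|\le|v'-v|+|h|+\sqrt{e_+}.$$
It suffices to choose $h$ so that $h^2+e_+\le6V$. Recall that $m=|w|+|v|$, $g_2=\bar v-\bar w$ and $g_3=-\bar v-\bar w-2\beta$.

*Case $\beta\le m$.* Here $g_1$ has weight $1$. Take $h=\max\{0,g_2,g_3\}$, which meets the requirement and is at most $m$. Then $e\le g_1+5mh$, so $h^2+e_+\le(g_1)_++6mh\le6V$.

*Case $\beta>m$.* Here $\bar v+\beta>0$, so the requirement is $h\ge g_2$. Take $h=\max\{g_2,-(g_1)_+/\beta\}$. Then $|h|\le|g_2|\le m$, and
$$h^2\le m|h|\le m(g_2)_++(m/\beta)(g_1)_+ .$$
If $h=g_2$, then $e=q+\bar v^2-\bar w^2\le q+m|h|$. Otherwise $g_2<h\le0$, so $2\bar w+h>\bar w+\bar v>-\beta$, and $e\le g_1+h\beta\le0$. In both cases $h^2+e_+\le q_++2m|h|\le2V$. ∎

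*Proof of Lemma 5.* Keep $t$ and process the layers in order. The repaired earlier layers determine $v_i'$. Let $w_i'$ be the point nearest to $w_i$ that satisfies the QCs of unit $i$. This is a projection onto a ball, or onto the intersection of a ball and a half-space, and both have closed forms. The total cost is $O(D)$ passes.

Consider the assignment $z'-z$, whose $t$-component is zero. Let $E_k$ be the value of $\sum_{k(i)\le k}q_i$ on it, with $E_0=0$. By (4) and (3),
$$\sum_{k(i)=k}|v_i'-v_i|^2\le E_{k-1},\qquad\|y(z')-y(z)\|^2\le E_K .$$
In particular, all $E_k$ are nonnegative. Put $\eta_k^2=12\sum_{k(i)=k}V_i$. Lemma 10 and the Cauchy–Schwarz inequality give
$$E_k\le E_{k-1}+2\eta_k\sqrt{E_{k-1}}+\eta_k^2 .$$
Thus $\sqrt{E_k}\le\sqrt{E_{k-1}}+\eta_k$, and $E_K\le K\sum_k\eta_k^2=12K\,\Pi_z(z)$. ∎

### A.2 Results for Lemma 6

*Proof of Lemma 6.* Work in balanced coordinates, where $\rho_0=1$ and every vector solution has $\|y\|\le1$. For a given $\rho\in[-1,1]$, we describe a test that returns either a vector solution with $F\ge\rho-\varepsilon$, or a certificate of value $\rho+\varepsilon$.

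The given certificate has value $1$ for every $s\in S$, and any repaired assignment has $F\ge-1$. Bisection with this test therefore reaches a gap of $3\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/3$ proves the lemma. Set
$$B=24K/\varepsilon,\qquad C=50B,\qquad\alpha=\varepsilon/(6KC),\qquad\tau=\lceil\alpha^{-2}\ln N\rceil .$$

*Step 1: Responses.* Given any assignment $z$, we either finish the test or produce a form $G$ with $G(z)\le0$.

If $\|w\|^2\ge(K+2)|t|^2$, take any $s\in S$ and put
$$G=\sum_js_jy_j^2-\rho t^2-\sum_iq_i-H .$$
By (3) and Lemma 4, $G\preceq(K+2)t^2-\|w\|^2$. Hence $G(z)\le0$.

Otherwise rescale $z$ so that $|t|=1$, and compute $z'$ by Lemma 5. If $F(z')\ge\rho-\varepsilon$, return $z'$. If not, let $s$ attain the minimum in $F(z')$ and put
$$G=\sum_js_jy_j^2-\rho t^2-B\,\Pi_z .$$
Let $d=\|y(z)-y(z')\|$. Since $\|y(z')\|\le1$,
$$\sum_js_j|y_j(z)|^2\le F(z')+2d+d^2\le F(z')+\varepsilon+2d^2/\varepsilon\le\rho+B\,\Pi_z(z).$$
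Again $G(z)\le0$.

*Step 2: Responses are bounded.* Expand $G$ into terms $c\,\ell\ell'$, where $\ell,\ell'$ are among $t$ and the coordinates of $w,v,y$. We claim that every assignment with $K|t|^2+\|w\|^2=1$ satisfies
$$\sum|c|\,|\ell|\,|\ell'|\le C.\tag{5}$$
Such an assignment has $|t|\le K^{-1/2}$ and $\|w\|,\|v\|,\|y\|\le1$. For the first kind of response, the sum is at most $2K+4$.

For the second kind, the numbers $m_i$ come from an assignment with $\|w\|^2\le K+2$ and $\|v\|^2\le K+3$. Hence $\sum_im_i^2\le14K$. The contributions are as follows.

- The objective and $\rho t^2$ contribute at most $2$.
- The squares $|w_i|^2$ and $v_i^2$ contribute at most $4B$.
- The coefficients of $tw_i$ and $tv_i$ are at most $4Bm_i$ in absolute value. These terms contribute at most $8\sqrt{14}\,B\le30B$.
- If $g_{i3}$ is violated, then $2\beta_i\le m_i$. The remaining multiples of $t^2$ therefore contribute at most $14B$.

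The total is at most $50B$, which proves (5).

*Step 3: Iteration.* Represent quadratic forms by matrices in the coordinates $(\sqrt K\,t,w)$. By (5), every response has norm at most $C$. We run the process of Lemma 1 for $\tau$ rounds on the responses divided by $C$.

In round $j$ we have $\|A_j\|\le\alpha\tau$. A Taylor polynomial $P$ of degree $O(\alpha\tau)$ in $A_j$ approximates every eigenvalue of $e^{A_j/2}$ to relative error $\alpha/10$. Multiply $P$ by a fresh Gaussian matrix with $D=\widetilde O(\alpha^{-2})$ columns. The rows of the product form an assignment $z$. Let $G_j$ be the response to $z$.

Let $\langle\cdot,\cdot\rangle_j$ be the inner product on linear forms defined by $X_j$. Normalize the $O(N)$ forms of Step 2 in this inner product, and apply Lemma 3 to their pairwise sums and differences. By polarization, after a common positive rescaling of $z$, all pairs satisfy
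$$\big|\langle\ell(z),\ell'(z)\rangle-\langle\ell,\ell'\rangle_j\big|\le\alpha\,|\ell|_j\,|\ell'|_j$$
with high probability. This event does not depend on the choice of response. Since $\operatorname{tr}X_j=1$ and $G_j(z)\le0$, inequality (5) gives $\langle G_j,X_j\rangle\le\alpha C$.

Suppose no round finishes the test. By Lemmas 1 and 4, the mean response satisfies
$$\bar G\preceq3\alpha C\,(Kt^2+\|w\|^2)\preceq\varepsilon t^2+3\alpha C\,H .$$
Rearranging gives a certificate of value $\rho+\varepsilon$ for the mean of the vectors $s$, which lies in $S$. The term in $H$ makes the multipliers of all the $q_i$ positive.

*Step 4: Cost.* We store $A_j$ through its $O(N)$ coefficients, so multiplying it by a vector takes $O(1)$ passes. The test uses $\widetilde O(\tau\cdot D\cdot\alpha\tau)=\widetilde O(\alpha^{-5})$ passes, and $\alpha=\Theta(\varepsilon^2/K^2)$. ∎

### A.3 Results for Lemma 7

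*Proof of Lemma 7.* We define a vector solution $z^\circ$ in which $t$ and all coordinates of $w$ are mutually orthogonal. Proceeding in layer order, choose $\theta_i$ with
$$|v_i(z^\circ)|/2\le\theta_i\le|v_i(z^\circ)|,$$
and give the coordinates of $w_i$ equal lengths so that $|w_i|=\theta_i$. Each $\theta_i$ is positive, because $v_i$ is a nonzero form in earlier variables. Finally choose $\sigma_j$ between $|y_j(z^\circ)|/2$ and $|y_j(z^\circ)|$. Then $0<\sigma_j\le\Lambda(y_j)$.

We never store $z^\circ$. By Lemma 3, a fresh sketch of dimension $O(\log N)$ for each layer, and one for $y$, gives all these numbers in $\widetilde O(K)$ passes.

Put $P_k=t^2+\sum_{k(i)\le k}|w_i|^2/\theta_i^2$. Let $\ell$ be a linear form in $t$ and the first $k$ layers. By orthogonality and the Cauchy–Schwarz inequality, $\ell^2\preceq N|\ell(z^\circ)|^2P_k$. Hence
$$P_k=P_{k-1}+\sum_{k(i)=k}\frac{v_i^2+q_i}{\theta_i^2}\preceq5N^2P_{k-1}+\sum_{k(i)=k}\frac{q_i}{\theta_i^2},$$
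and similarly $\sum_jy_j^2/\sigma_j^2\preceq5N^2P_K$. Unrolling from $P_0=t^2$ gives
$$\sum_j\frac{y_j^2}{\sigma_j^2}\preceq(5N^2)^{K+1}t^2+\sum_i(5N^2)^{K+1-k(i)}\frac{q_i}{\theta_i^2}.\qquad∎$$

## Appendix B. Proofs of Section IV

### B.1 Results for Lemma 8

*Proof of Lemma 8.* We maintain a set $U$ of unfinished indices, initially all of them. A phase starts with the weights $p_j=(5N^2)^{-K-1}\sigma_j^{-2}$, for $j\in U$, from Lemma 7. Throughout the phase, we hold a positive sector certificate of value $1$ for $(\sqrt{p_j}\,y_j)_{j\in U}$.

Apply Lemma 6 to this tuple, with the sector QCs only, accuracy $1/16$, and
$$S=\Big\{s\in[0,1]^U:\sum_js_j=|U|/2\Big\}.$$
There are two cases.

- Suppose $F(z)\ge1/16$. Then at least half of the indices in $U$ have $p_j|y_j(z)|^2\ge1/(16N)$, since otherwise a vector $s$ supported on the other indices would give $F(z)<1/16$. Save the weights and their certificate, remove these indices from $U$, and end the phase.
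- Suppose $F(z)<1/16$. Then we have a certificate of value $1/8$ for $(\sqrt{s_jp_j}\,y_j)$. Multiply it by $8$ and average it with the current certificate. This gives a positive certificate of value $1$ for the weights $p_j(1+8s_j)/2$. Continue the phase with these weights.

By concavity, $\ln(1+8s_j)\ge s_j\ln9$. The second case therefore increases $\sum_{j\in U}\ln(p_j\sigma_j^2)$ by at least $|U|\ln(3/2)$. This sum starts at $-|U|(K+1)\ln(5N^2)$. It is never positive, because $p_j\sigma_j^2\le p_j\Lambda(y_j)^2\le1$. Each phase thus ends after $O(K\log N)$ calls.

There are at most $1+\log_2N\le N$ phases. Average the saved weights and certificates, with weight zero for indices absent from a phase. The result has value $1$, and every index satisfies $p_j\Lambda(y_j)^2\ge1/(16N^2)$. The total cost is $\widetilde O(K^{11})$ passes. ∎

### B.2 Results for Lemma 9

*Proof of Lemma 9.* For each neuron $i$ of layer $k$, take a vector solution of the whole network that attains $\Lambda(\Delta x_i)$. Their average is a solution, in a space $\mathcal E_1$, with $|\Delta x_i|\ge\Lambda(\Delta x_i)/\sqrt N$ for all these neurons. Since $|c_i|\le r_i$, we have $|\Delta x_i|\le|c_i\Delta u_i|+|w_i|\le2|v_i|$. Therefore
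$$|v_i|\ge\frac{\Lambda(\Delta x_i)}{2\sqrt N}\qquad\text{for }k(i)=k.\tag{6}$$

Next take a vector solution of the window that attains $\Lambda'(y)$, in a space $\mathcal E_2$ orthogonal to $\mathcal E_1$. Its input deviations have lengths at most $p_i^{-1/2}\le\Gamma\Lambda(\Delta x_i)$. Divide all its deviations by $2\sqrt N\,\Gamma$.

Define an assignment of the whole network as follows.

- Keep $t$ and the $w_i$ with $k(i)<k$ from the first solution.
- For $k(i)=k$, let $w_i$ be the scaled input deviation of the window.
- For $k<k(i)\le k'$, use the scaled $w_i$ of the window.
- Set the remaining $w_i$ to zero.

The QCs before layer $k$ and after layer $k'$ hold by construction, and those of layer $k$ hold by (6). By linearity, the $\mathcal E_2$-components of $y$, and of the $v_i$ with $k<k(i)\le k'$, are their scaled values in the window. Their $\mathcal E_1$-components can only increase their lengths. The assignment is therefore a vector solution with $\|y\|\ge\Lambda'(y)/(2\sqrt N\,\Gamma)$. ∎
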